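# Justifying Reconstruction Error: Plain Autoassociators Learn the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An overcomplete autoassociator can reconstruct its input by copying it, and is therefore generally thought to need a modified criterion in order to learn the data distribution. We prove that the unmodified criterion suffices, for tied weights, binary inputs and cross-entropy. For every positive distribution $p$, unregularized gradient flow in a wide network makes the reconstruction error of $x$ inversely proportional to $p(x)$, with a known constant. Reconstruction error thus yields the normalized log-likelihood. In high dimension, with smaller initial weights, the same criterion learns Ising models at any fixed temperature with polynomially many examples, hidden units and gradient steps. The Restricted Boltzmann Machine that shares the weights of the autoassociator approaches the normalized square root of $p$, so duplicating its hidden units and doubling its visible biases recovers $p$. We also prove this for weight decay, with a standard initialization and a constant learning rate. No Gibbs chain is run and no input is corrupted.

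## 1 Introduction

Deep architectures were first pretrained with two kinds of modules: the **Restricted Boltzmann Machine** (RBM), trained by Contrastive Divergence (CD; Hinton, 2002), and the **autoassociator**, trained to minimize reconstruction error (Bengio, Lamblin, Popovici, & Larochelle, 2007). Bengio and Delalleau (2009) related the two through an expansion of the log-likelihood gradient along a Gibbs chain. Stopping after $k$ steps gives CD-$k$. Stopping after half a step, with a mean-field approximation, gives the gradient of reconstruction error. They concluded that the latter is a more biased estimator than CD-1. Their bound on the residual term decreases with the length of the chain, and leaves open whether reconstruction error estimates anything about the data.

The accepted answer has been negative for large networks, which can learn the identity (Goodfellow, Bengio, & Courville, 2016, section 14.2). Consistency results were therefore obtained by changing the problem: corrupting the input (Vincent, 2011; Bengio, Yao, Alain, & Vincent, 2013), penalizing the Jacobian (Alain & Bengio, 2014), or forbidding self-connections (Steck, 2019). Alain and Bengio found that, for their criteria, reconstruction error measures the norm of the score and is not an energy. Analyses of plain training have studied dictionary recovery (Nguyen, Wong, & Hegde, 2018), principal subspaces (Nguyen, 2021) and memorization (Radhakrishnan, Yang, Belkin, & Uhler, 2018). Yet plain reconstruction error has long served as a proxy for improbability (Japkowicz, Myers, & Gluck, 1995), and it works empirically even without a bottleneck (Yong & Brintrup, 2022).

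We show that the autoassociator does copy its input, and that the *confidence* with which it copies encodes the data distribution $p$. For any positive $p$ on $n$ bits, unregularized training of a wide network leads to

$$\log p(x)\simeq-\log\frac{\mathrm{RE}(x)}{E[\mathrm{RE}(X)]}-n\log 2,$$

uniformly in $x$ and to any accuracy (Theorem 3.3). Arbitrary distributions cannot be learned from few examples, so we then turn to Ising models. There, polynomial resources suffice to obtain

$$P_{\mathrm{RBM}}(x)\ \propto\ \sqrt{p(x)}$$

to any accuracy, either without regularization (Theorem 4.4) or with weight decay (Theorem 5.1). In this setting the whole bias of reconstruction error is a factor of two in temperature.

Several ingredients come from earlier work. The estimator that emerges in section 4 is logarithmic **interaction screening** (Vuffray, Misra, Lokhov, & Chertkov, 2016; Lokhov, Vuffray, Misra, & Chertkov, 2018), a relative of minimum probability flow (Sohl-Dickstein, Battaglino, & DeWeese, 2011). Dedicated algorithms of this kind need far fewer examples than our bounds; the new point is that a plain autoassociator implements one. For linear classifiers, Soudry, Hoffer, Nacson, Gunasekar, and Srebro (2018) showed that late-time losses become proportional to the dual variables of the maximum margin problem. Section 3 is a nonlinear analogue, in which symmetry makes those variables uniform. We also use tangent kernels (Jacot, Gabriel, & Hongler, 2018), a mean-field coupling (Mei, Montanari, & Nguyen, 2018), and small perturbations to escape saddle points (Jin, Ge, Netrapalli, Kakade, & Jordan, 2017).

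Below, $\|\cdot\|$ is the Euclidean or Frobenius norm, $x^{(j)}$ is $x$ with bit $j$ flipped, and $\hat E$ is the average under the empirical distribution $\hat p$ of $N$ examples.

## 2 Restricted Boltzmann Machines and Autoassociators

### 2.1 Restricted Boltzmann Machines

There are $n\ge2$ visible units and $m$ hidden units, all with values $\pm1$. Let $d=n+1$ and $\tilde x=(1,x)$, indexed by $0,\dots,n$. The matrix $W\in\mathbb R^{m\times d}$ has rows $W_i$, and its column $0$ holds the hidden biases. With energy $-b^\top x-h^\top W\tilde x$, the visible marginal is $P(x)\propto e^{-\mathcal F(x)}$, where the **free energy** is

$$\mathcal F(x)=-b^\top x-\sum_i\log\cosh(W_i\tilde x).\tag{1}$$

Taking two copies of each hidden unit and doubling $b$ gives the **doubled RBM**, with marginal $P_2(x)\propto e^{-2\mathcal F(x)}\propto P(x)^2$.

### 2.2 Reconstruction Error

The autoassociator replaces $h$ by its conditional mean $\hat h=\tanh(W\tilde x)$. Define the **margin** of bit $j$ by

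$$M_j(x)=x_j\Big(b_j+\sum_iW_{ij}\tanh(W_i\tilde x)\Big).\tag{2}$$

The **reconstruction error** (eq. 34 of Bengio & Delalleau, 2009) is

$$\mathrm{RE}(x)=-\log P(x|\hat h)=\sum_{j=1}^n\ell(M_j(x)),\qquad \ell(M)=\log(1+e^{-2M}).\tag{3}$$

We write $L$ for its average over the training distribution. A bit with margin $M$ is wrongly reconstructed with probability $y=1/(1+e^{2M})$, and

$$\ell'(M)=-2y,\qquad y\le\ell(M)\le e^{-2M}=y\,e^{\ell(M)}.\tag{4}$$

### 2.3 Ising Models and Interaction Screening

A **coupling matrix** is a symmetric $d\times d$ matrix with zero diagonal. The **Ising model** with coupling matrix $A^*$ is $p(x)\propto\exp(\frac12\tilde x^\top A^*\tilde x)$. The screening objective is the convex function of a coupling matrix $A$ given by

$$\Lambda(A)=\sum_{j=1}^n\log S_j(A),\qquad S_j(A)=\hat E\,e^{-x_j(A\tilde x)_j}.\tag{5}$$

It appears only in our analysis, never in training.

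## 3 Log-Likelihood via Reconstruction Error

In this section $n$ is fixed, $p$ is any positive distribution, and $L=\sum_xp(x)\mathrm{RE}(x)$. Initially $b=0$ and the entries of $W$ are independent $\mathcal N(0,\sigma^2)$, for a fixed $\sigma>0$.

Let $\mathcal I$ be the set of the $n2^n$ pairs $(x,j)$, and $u$ the uniform probability vector on $\mathcal I$. A hidden unit with weights $w\in\mathbb R^d$ adds to the margins the vector $\psi(w)\in\mathbb R^{\mathcal I}$, where

$$\psi(w)_{x,j}=x_jw_j\tanh(w^\top\tilde x).$$

The map $\psi$, its Jacobian $\psi'$ and its second derivative are bounded by $C(1+\|w\|)$. Let $\bar\psi=u^\top\psi$, and let $\phi_s$ be the flow of $dw/ds=\nabla\bar\psi(w)$. By the linear growth bound, $\phi_s$ is a diffeomorphism of $\mathbb R^d$ for every $s$. For $w\sim\mathcal N(0,\sigma^2I)$, define

$$\Theta_s=E\big[\psi'(\phi_sw)\,\psi'(\phi_sw)^\top\big].$$

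The same bounds show that $\Theta_s$ is continuously differentiable in $s$.

**Lemma 3.1.** *The matrix $\Theta_s$ is positive definite and has the constant vector $\mathbf 1$ as an eigenvector. Moreover $E\psi(w)=\mu\mathbf 1$ with $\mu>0$.*

*Proof.* Gaussian integration by parts gives $E\psi(w)_{x,j}=\sigma^2E\tanh'(w^\top\tilde x)$, which is positive and independent of $(x,j)$.

A signed permutation $g$ of the coordinates $1,\dots,n$ acts on $w$, fixing $w_0$. It also acts on $\mathcal I$ through a permutation matrix $\Pi_g$, and $\psi(gw)=\Pi_g\psi(w)$. Hence $\bar\psi$ is invariant, $\phi_s$ commutes with $g$, and the law of $\phi_sw$ is invariant. It follows that $\Theta_s$ commutes with every $\Pi_g$. The action on $\mathcal I$ is transitive, so $\Theta_s\mathbf 1$ is constant.

Suppose $v^\top\Theta_sv=0$. Since $\phi_sw$ has full support, $v^\top\psi$ is constant, and it vanishes at $0$. Fix $w_1,\dots,w_n$ such that the numbers $t_x=\sum_jw_jx_j$ are distinct, and put $c_x=\sum_jv_{x,j}x_jw_j$. Then $\sum_xc_x\tanh(w_0+t_x)=0$ for all $w_0$. Differentiate in $w_0$ and take Fourier transforms. The transform of $\tanh'$ is nonzero near the origin, so $\sum_xc_xe^{\mathrm i\zeta t_x}=0$ for small $\zeta$. Thus every $c_x$ is zero. This holds for a dense set of $(w_1,\dots,w_n)$, so $v=0$. □

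The next lemma will ensure that the loss keeps decreasing.

**Lemma 3.2.** $\int_0^\infty u^\top\Theta_su\,ds=\infty$.

*Proof.* The integrand is $E\|\nabla\bar\psi(\phi_sw)\|^2$. The function $n\bar\psi(w)$ is the uniform average of $t_x\tanh(w_0+t_x)$. Since $\tanh'\ge0$, this gives $\sum_{j\ge1}w_j\partial_j\bar\psi\ge\bar\psi$, and so $\|w\|\,\|\nabla\bar\psi(w)\|\ge\bar\psi(w)$.

Take $w$ with $\bar\psi(w)>0$, an event of positive probability because $\mu>0$. Suppose $\int_0^\infty\|\nabla\bar\psi(\phi_sw)\|^2ds=C<\infty$. Then $\|\phi_sw\|\le\|w\|+\sqrt{Cs}$. As $\bar\psi$ increases along the flow,

$$\|\nabla\bar\psi(\phi_sw)\|^2\ge\frac{\bar\psi(w)^2}{(\|w\|+\sqrt{Cs})^2},$$

which is not integrable. This contradiction proves the lemma. □

**Theorem 3.3.** *Train $(W,b)$ by gradient flow on $L$, and fix $\varepsilon,K>0$. With probability tending to one as $m\to\infty$, the loss falls to $e^{-Km}L(0)$ in finite time, and at every time $t$ such that*

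$$m^{2/3}\le\log\frac{L(0)}{L(t)}\le Km,$$

*we have*

$$\max_x\left|\log p(x)+\log\frac{\mathrm{RE}(x)}{L}+n\log2\right|\le\varepsilon.\tag{6}$$

*Proof.* Let $y_j(x)$ be the error probability of bit $j$ of $x$, and put

$$Z=\sum_{x,j}p(x)y_j(x),\qquad q_{x,j}=p(x)y_j(x)/Z.$$

We will show that $q$ becomes nearly uniform. Change time by $ds/dt=2Z$. By eq. 4,

$$\frac{dW_i}{ds}=q^\top\psi'(W_i),\qquad\frac{dM}{ds}=m\hat\Theta_sq,\qquad\hat\Theta_s=\frac1m\sum_i\psi'(W_i)\psi'(W_i)^\top+O(1/m),\tag{7}$$

where the last term comes from $b$. The solution exists for all $s$, and finite $s$ corresponds to finite $t$ because $Z$ is positive and continuous.

By Lemma 3.2, choose $s_1$ with $\int_0^{s_1}u^\top\Theta_su\,ds\ge K$. The estimates below hold uniformly on $[0,s_1]$, with probability tending to one. Positive constants $c,C$ depend only on $n,p,\sigma,s_1$.

We first control the kernel. Let $a(s)=\int_0^s\|q-u\|$. Both $W_i(s)$ and $\phi_sW_i(0)$ have norm at most $C(1+\|W_i(0)\|)$. Their difference $\Delta_i$ therefore satisfies

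$$\|d\Delta_i/ds\|\le C(1+\|W_i(0)\|)\,(\|\Delta_i\|+\|q-u\|).$$

Gronwall's inequality gives $\|\Delta_i(s)\|\le Ce^{C\|W_i(0)\|}a(s)$. Replacing $W_i(s)$ by $\phi_sW_i(0)$ thus changes $\hat\Theta_s$ by at most

$$a(s)\,\frac1m\sum_iCe^{C\|W_i(0)\|}\le Ca(s),$$

by the law of large numbers. After this replacement the summands are independent, continuous in $s$, and dominated by an integrable variable. The uniform law of large numbers gives

$$\|\hat\Theta_s-\Theta_s\|\le Ca(s)+o(1).\tag{8}$$

By Lemma 3.1 and Chebyshev's inequality, the initial margins are $m\mu\mathbf 1+O(m^{3/5})$. Hence $L(0)=o(1)$. Since $L$ decreases and $p$ is positive, every $\ell(M_j(x))$ and every $y_j(x)$ remains $o(1)$.

Let $v$ be the orthogonal projection of the vector $(\log p(x)+\log y_j(x))_{x,j}$ onto $\mathbf 1^\perp$. Then $q=\mathrm{softmax}(v)$ and $\|v(0)\|\le Cm^{3/5}$. By Lemma 3.1, the projection of $\Theta_sq$ onto $\mathbf 1^\perp$ is $\Theta_s(q-u)$. Since $d\log y/dM=-2(1-y)$, eqs. 7 and 8 give

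$$\Big\|\frac{dv}{ds}+2m\,\Theta_s(q-u)\Big\|\le m\,(Ca(s)+o(1)).\tag{9}$$

Log-sum-exp is convex, and strongly convex on the unit ball of $\mathbf 1^\perp$. Its gradient is bounded and Lipschitz. Therefore

$$v^\top(q-u)\ge c\|v\|\min(\|v\|,1),\qquad\|q-u\|\le C\min(\|v\|,1).\tag{10}$$

Put $V=(v^\top\Theta_s^{-1}v)^{1/2}$, which is comparable to $\|v\|$. Differentiating and using eqs. 9 and 10, we find for almost every $s$

$$\frac1m\frac{dV}{ds}\le-c\min(V,1)+Ca(s)+C\frac Vm+o(1).\tag{11}$$

With the same $c$, let $Y(s)=V(s)/m+c\int_0^s\min(V,1)$. Both $a$ and $V/m$ are at most $CY$, so $dY/ds\le CY+o(1)$. Since $Y(0)=o(1)$, Gronwall's inequality gives $Y=o(1)$ throughout. Hence $a=o(1)$, and eq. 11 becomes

$$dV/ds\le-m\,(c\min(V,1)-o(1)).$$

For any fixed $\varepsilon'\in(0,1)$, it follows that $V\le\varepsilon'$ on $[s_0,s_1]$, where $s_0=Cm^{-2/5}/\varepsilon'$. On that interval $q_{x,j}=(1+O(\varepsilon'))/(n2^n)$, and eq. 4 gives

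$$p(x)\,\ell(M_j(x))=(1+O(\varepsilon')+o(1))\,\frac{L}{n2^n}.$$

Summing over $j$ and taking $\varepsilon'$ small proves eq. 6 on $[s_0,s_1]$.

It remains to express this interval in terms of the loss. We have

$$-\frac{d\log L}{ds}=2m\,\frac ZL\,q^\top\hat\Theta_sq=2m\,(q^\top\Theta_sq+o(1)).$$

So $\log L$ has fallen by $O(m^{3/5})<m^{2/3}$ at time $s_0$. By Lemma 3.1, $q^\top\Theta_sq\ge u^\top\Theta_su$, so it has fallen by at least $(2K-o(1))m$ at time $s_1$. □

Because $K$ is arbitrary, the weights need not stay near their initial values. The theorem applies in particular to an empirical distribution in which every configuration occurs. Letting $m$ and then $N$ grow, $2^{-n}L/\mathrm{RE}(x)$ is therefore a consistent estimator of $p(x)$. This requires at least $2^n$ examples, a cost that the next section removes for Ising models.

## 4 Connection with Boltzmann Machine Learning

### 4.1 Statistical Analysis

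Let the examples be drawn independently from an Ising model $p$ with $\|A^*\|\le R$, where $R\ge1$. Let $f_j=(A^*\tilde x)_j$ be the local field, and $z_j$ the vector $\tilde x$ with coordinate $j$ deleted. Define

$$\rho_j(x)=e^{-x_jf_j}=\sqrt{p(x^{(j)})/p(x)},\qquad H_j=E[\rho_jz_jz_j^\top],\qquad\kappa=\min_j\lambda_{\min}(H_j).$$

Since $E\rho_j^2=1$, we have $0<\kappa\le1$. Our bounds are polynomial in $1/\kappa$, which can be controlled without any mixing assumption.

**Lemma 4.1.** *If $|A^*_{jl}|\le\omega$ and $p(|f_j|>\omega)\le1/4$ for all $j,l\ge1$, then $\kappa\ge e^{-5\omega}/(20n^2)$.*

*Proof.* Fix $j$, a vector $v$, and a visible index $l\ne j$. The set where $|f_j|,|f_l|\le\omega$ has probability at least $1/2$. For $x$ in this set, $p\rho_j$ is at least $e^{-5\omega}p(x)$ at both $x$ and $x^{(l)}$. At one of these two points, $|v^\top z_j|\ge|v_l|$. Each point is counted at most twice, so $v^\top H_jv\ge e^{-5\omega}v_l^2/4$.

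If $|v_0|\le2n\max_{l\ge1}|v_l|$, then $\|v\|^2\le5n^2\max_{l\ge1}v_l^2$ and we are done. Otherwise $|v^\top z_j|\ge|v_0|/2$ everywhere and $\|v\|^2\le2v_0^2$. This gives $v^\top H_jv\ge\frac3{32}e^{-\omega}\|v\|^2$. □

The lemma covers all models of bounded **width** $\max_{j\ge1}\sum_l|A^*_{jl}|\le\omega$. These include models whose partition function is NP-hard to approximate (Sly & Sun, 2014).

It also covers the Sherrington-Kirkpatrick model at any fixed inverse temperature $\beta$, whose learnability was shown by Chandrasekaran and Klivans (2025). Here the couplings are independent $\mathcal N(0,\beta^2/n)$ and $A^*_{0j}=0$. The marginal law of the bits other than $j$ has density at most $\cosh f_j$ with respect to the model with unit $j$ removed, which is independent of row $j$. Averaging over the couplings gives $E\,p(|f_j|>\omega)\le2e^{2\beta^2-\omega}$. By Markov's inequality and a union bound, the lemma applies with $\omega=2\beta^2+\log(5n^2/\delta)$, with probability at least $1-\delta$.

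We next read an Ising model off the network. For a symmetric $J$ and a vector $b$, let $A=A(J,b)$ be the coupling matrix with $A_{jl}=2J_{jl}$ for distinct $j,l\ge1$, and $A_{0j}=2(J_{0j}+b_j)$. Then

$$2x_j(b_j+(J\tilde x)_j)=2J_{jj}+x_j(A\tilde x)_j.\tag{12}$$

Let $\Omega_{x,j}$ be the symmetric matrix such that $\langle\Omega_{x,j},J\rangle=x_j(J\tilde x)_j$ for all symmetric $J$. Its norm is at most $\sqrt d$.

For a network, set $J=W^\top W$ and $Q=\sum_i\|W_i\|^4$. The inequalities $|\tanh t-t|\le|t|^3/3$, $|\tanh't-1|\le t^2$ and $|\log\cosh t-t^2/2|\le t^4/12$ give

$$|M_j(x)-x_j(b_j+(J\tilde x)_j)|\le d^2Q,\qquad\Big\|\frac{\partial M_j(x)}{\partial W_i}-2W_i\Omega_{x,j}\Big\|\le2d^2\|W_i\|^3,\tag{13}$$

$$\big|2\mathcal F(x)+\tfrac12\tilde x^\top A\tilde x+\operatorname{tr}J\big|\le d^2Q/6.\tag{14}$$

**Lemma 4.2.** *Let $\varepsilon,\delta\in(0,1)$, and suppose*

$$N\ge\frac{4\cdot10^7\,d^6}{\delta\kappa^4\varepsilon^2},\qquad\xi=\frac{\kappa\varepsilon^2}{400\,d^2}.\tag{15}$$

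*With probability at least $1-\delta$, no bit is constant on the sample, $\kappa/2\le S_j(A^*)\le2$ for all $j$, and every network with $\Lambda(A(J,b))\le\Lambda(A^*)+\xi$ and $Q\le\xi$ satisfies*

$$\max_x|\log P_2(x)-\log p(x)|\le\varepsilon.\tag{16}$$

*Proof.* Put $r=\varepsilon/(2d)$, $t=\kappa^2r/(2000\sqrt d)$ and $\hat H_j=\hat E[\rho_jz_jz_j^\top]$. The function $p\rho_j$ is invariant under flipping bit $j$, so $E[\rho_jx_jz_j]=0$. Since $E\rho_j^2=1$, the sum

$$\sum_j\big(\|\hat E[\rho_jx_jz_j]\|^2+\|\hat H_j-H_j\|^2\big)$$

has mean at most $2d^3/N$. It is thus at most $t^2$ with probability at least $1-\delta$. On this event $\hat H_j\succeq(\kappa/2)I$ for all $j$, which excludes constant bits. The $(0,0)$ entry of $\hat H_j$ is $S_j(A^*)$, which gives the second claim.

Let $\Delta$ be a coupling matrix with $\|\Delta\|=r$ and rows $\Delta_j$. Then $|(\Delta\tilde x)_j|\le1$, so $S_j(A^*+\Delta)\in[\kappa/(2e),2e]$. From $e^{-a}\ge1-a+a^2/3$ on $[-1,1]$ we get

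$$S_j(A^*+\Delta)-S_j(A^*)\ge\kappa\|\Delta_j\|^2/6-t\|\Delta_j\|.$$

Now use $\log(S'/S)\ge(S'-S)/S'$, together with $\sum_{j\ge1}\|\Delta_j\|^2\ge r^2/2$ and $\sum_{j\ge1}\|\Delta_j\|\le r\sqrt d$:

$$\Lambda(A^*+\Delta)-\Lambda(A^*)\ge\frac{\kappa r^2}{24e}-\frac{2e\,tr\sqrt d}{\kappa}>\frac{\kappa r^2}{100}=\xi.$$

By convexity, $\Lambda(A)\le\Lambda(A^*)+\xi$ forces $\|A-A^*\|\le r$. By eq. 14, $-2\mathcal F-\log p$ is then within $dr/2+d^2\xi/6\le\varepsilon/2$ of a constant. Normalizing gives eq. 16. □

### 4.2 Training Without Regularization

Initialize $b=0$ and the entries of $W$ as independent $\mathcal N(0,m^{-2/3})$. Train all the parameters $\theta=(W,b)$ on $L=\hat E[\mathrm{RE}]$, dividing the learning rate by the current loss:

$$\theta_{t+1}=\theta_t-\eta\,\frac{\nabla L(\theta_t)}{L(\theta_t)},\qquad\eta=\frac{1}{16\,d\,m^{1/3}}.\tag{17}$$

We write $O^*(m^{-a})$ for a quantity bounded by $m^{-a}$ times a fixed polynomial in $\log m$ and the other parameters. In the next result these are $n$, $T$ and $1/\delta$.

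**Proposition 4.3.** *Take any training set, and let $m$ exceed a suitable polynomial in $n,T,1/\delta$. With probability at least $1-\delta$, after $T$ steps of eq. 17 we have $Q=O^*(m^{-1/3})$ and, for every coupling matrix $A^*$,*

$$\Lambda(A(J_T,b_T))\le\Lambda(A^*)+\frac{2d^3\|A^*\|^2}{T}+O^*(m^{-1/6}).$$

*Proof.* We first study an ideal recursion. For symmetric $U$, let

$$\Phi(U)=\log\sum_j\hat E\,e^{-2\langle\Omega_{x,j},U\rangle},\qquad\Psi(U)=\Phi(U)+\frac2n\sum_{j\ge1}U_{jj}.$$

Both functions are convex, with $4d$-Lipschitz gradients. Set $\bar U_0=0$ and

$$\bar U_{t+1}=\bar U_t-\frac1{4d}\nabla\Phi(\bar U_t).$$

Let $D=\mathrm{diag}(0,1,\dots,1)$. Then $\Phi(U+sD)=\Phi(U)-2s$, so adding a multiple of $D$ changes neither $\nabla\Phi$ nor $\Psi$. Also $\nabla\Psi=\nabla\Phi+\frac2nD$. Hence, up to multiples of $D$, the sequence $\bar U_t$ is gradient descent on $\Psi$. The usual bound for smooth convex functions gives, for every $U^*$,

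$$\Psi(\bar U_T)\le\Psi(U^*)+2d\|U^*\|^2/T.\tag{18}$$

By eq. 12, with $A=A(U,0)$, we have $\Phi(U)=\log\sum_je^{-2U_{jj}}S_j(A)$. The inequality of arithmetic and geometric means gives

$$\Psi(U)\ge\log n+\Lambda(A)/n,$$

with equality when $2U_{jj}=\log S_j(A)$ for all $j\ge1$. Choose $U^*$ in this way for $A=A^*$, with $U^*_{00}=0$. Since $|\log S_j(A^*)|\le\sqrt d\,\|A_j^*\|$, we have $\|U^*\|^2\le d\|A^*\|^2$. Eq. 18 yields

$$\Lambda(A(\bar U_T,0))\le\Lambda(A^*)+2d^3\|A^*\|^2/T.\tag{19}$$

We now show that the network follows this recursion. Let $\lambda=m^{1/3}$ and $U_t=J_t-\lambda I$. We have $E\|U_0\|^2\le2d^2m^{-1/3}$. By Markov's inequality and Gaussian tail bounds, with probability at least $1-\delta$, initially $\|U_0\|=O^*(m^{-1/6})$ and every row of $W$ has norm $O^*(m^{-1/3})$.

By eq. 4, the update is

$$\theta_{t+1}-\theta_t=2\eta\sum_{x,j}\pi_{x,j}\nabla M_j(x),\qquad\pi_{x,j}=\frac{\hat p(x)y_j(x)}L,\qquad\sum_{x,j}\pi_{x,j}\le1.$$

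Since $\|\partial M_j(x)/\partial W_i\|\le2\sqrt d\,\|W_i\|$, each step moves a row by at most $4\eta\sqrt d$ times its norm. For $m$ large enough, row norms at most double in $T$ steps. Therefore, for all $t\le T$,

$$Q=O^*(m^{-1/3}),\qquad\|b_t\|=O^*(m^{-1/3}),\qquad\|W_t\|^2=O^*(m^{1/3}).$$

Each step changes $J$ by $O(\eta\sqrt d\,\|W_t\|^2)=O^*(1)$, so $\|U_t\|=O^*(1)$. By eq. 13,

$$M_j(x)=\lambda+\langle\Omega_{x,j},U_t\rangle+O^*(m^{-1/3})\ge\lambda/2.$$

By eq. 4, the weights $\pi_{x,j}$ then agree with the softmax weights in $\nabla\Phi(U_t)$ up to factors $1+O^*(m^{-1/3})$. The second part of eq. 13 gives

$$\|W_{t+1}-W_t+2\eta W_t\nabla\Phi(U_t)\|\le\eta\|W_t\|\,O^*(m^{-1/3}).$$

Expanding $W_{t+1}^\top W_{t+1}$, and using $J_t=\lambda I+U_t$ and $4\eta\lambda=1/(4d)$, we obtain

$$U_{t+1}=U_t-\frac1{4d}\nabla\Phi(U_t)+O^*(m^{-1/3}).$$

This gradient step is nonexpansive, so $\|U_T-\bar U_T\|=O^*(m^{-1/6})$. As $\Lambda$ is $d$-Lipschitz and $\|b_T\|=O^*(m^{-1/3})$, eq. 19 completes the proof. □

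**Theorem 4.4.** *Let $p$ be an Ising model with $\|A^*\|\le R$. Let $N$ satisfy eq. 15, let $T\ge1600\,d^5R^2/(\kappa\varepsilon^2)$, and let $m$ exceed a suitable polynomial in $n,T,1/\delta$. With probability at least $1-2\delta$, after $T$ steps of eq. 17 the doubled RBM satisfies*

$$e^{-\varepsilon}p(x)\le P_2(x)\le e^{\varepsilon}p(x)\qquad\text{for every }x.$$

*Proof.* The choice of $T$ gives $2d^3R^2/T\le\xi/2$, and in particular $1/\xi\le T$. A polynomial $m$ therefore makes both $O^*$ terms of Proposition 4.3 at most $\xi/2$. Apply Lemma 4.2. □

The proof shows what replaces the negative phase of CD. The term that turns $\Phi$ into $\Psi$ is twice the average margin under the *uniform* distribution. Training never computes this term. Its gradient raises or lowers all margins equally, so omitting it changes only the overall confidence of the copy.

## 5 Connection with Weight Decay

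In Theorem 4.4 the margins are large from the start, and the loss is exponentially small. We now start with margins of order one and use a constant learning rate.

Initialize $b=0$ and the entries of $W$ as independent $\mathcal N(0,1/m)$. Each iteration takes a gradient step of size $\eta$ on $L+\gamma\|W\|^2$, then adds independent $\mathcal N(0,\nu/m)$ variables to the entries of $W$. This perturbation serves to escape saddle points, and $\nu$ may be arbitrarily small. Let $\alpha$ be the operator norm of $(A^*_{jl})_{j,l\ge1}$. It is at most the width, and is $O(\beta)$ with high probability in the Sherrington-Kirkpatrick model.

**Theorem 5.1.** *Let $p$ be an Ising model with $\|A^*\|\le R$, and let $N$ satisfy eq. 15. There are $\gamma,\eta,\nu_0>0$, inverse polynomial in $n,N,R,e^\alpha,1/\kappa,1/\varepsilon,1/\delta$, with the following property. For every $\nu\in(0,\nu_0]$ there is a number of steps $T$, polynomial in these parameters and $\log(1/\nu)$, after which eq. 16 holds with probability at least $1-2\delta$, provided $m$ exceeds a polynomial in these parameters and $1/\nu$.*

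*Proof.* We work on the event of Lemma 4.2. Consider the convex function

$$F(J,b)=\sum_j\hat E\,\ell\big(x_j(b_j+(J\tilde x)_j)\big)+\gamma\operatorname{tr}J.$$

*Near-minimizers of $F$.* Let $J^*$ have zero row and column $0$. For distinct $j,l\ge1$, put

$$J^*_{jl}=\tfrac12A^*_{jl},\qquad J^*_{jj}=\tfrac12\log\frac{2S_j(A^*)}\gamma,\qquad b^*_j=\tfrac12A^*_{0j}.$$

Choose $\gamma\le\kappa e^{-\alpha}$, so that $J^*\succeq0$. Take it small enough that $\iota=Nn\gamma\log(4e/\gamma)$ is at most $\xi/(2n)$. By eqs. 4 and 12,

$$F^*:=F(J^*,b^*)\le\frac\gamma2\Big(\Lambda(A^*)+n\log\frac{2e}\gamma\Big)\le\frac{n\gamma}2\log\frac{4e}\gamma.$$

Suppose $J\succeq0$ and $F(J,b)\le F^*+\gamma\xi/4$. Then the loss on each bit of each example is at most $NF(J,b)\le\iota$. By eq. 4, that loss is at least $e^{-\iota}$ times the corresponding exponential. With $A=A(J,b)$, minimizing over each $J_{jj}$ gives

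$$F(J,b)\ge\sum_{j\ge1}\big(e^{-\iota-2J_{jj}}S_j(A)+\gamma J_{jj}\big)\ge\frac\gamma2\Big(\Lambda(A)-n\iota+n\log\frac{2e}\gamma\Big).$$

Hence $\Lambda(A)\le\Lambda(A^*)+\xi$. By Lemma 4.2, it suffices to reach $F\le F^*+\gamma\xi/4$ with $Q\le\xi$.

*The linearized step.* There is a polynomial $B\ge1$ that bounds $\operatorname{tr}J^*$, and also bounds $\operatorname{tr}J$ and $\|b-b^*\|$ whenever $J\succeq0$ and $F(J,b)\le7d^2$. Indeed $\operatorname{tr}J\le F/\gamma$. Each bit takes both values and $\ell(M)\ge-2M$, so $|b_j|\le NF+\sqrt d\operatorname{tr}J$. Below, $K$ denotes a polynomial in the listed parameters. It may grow from line to line, but never depends on $\nu$, $T$ or $m$.

Let $F_t$ and $(G_t,g_t)$ be the value and gradient of $F$ at $(J_t,b_t)$. The gradient of $F$ is bounded by $K$ and is $K$-Lipschitz. On $\|W\|\le\sqrt B+1$, the same is true of the gradient $(2WG,g)$ of $F(W^\top W,b)$. Fix $\eta=1/(4K)$, and put

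$$C_t=I-2\eta G_t,\qquad\Gamma_t=4\|W_tG_t\|^2+\|g_t\|^2.$$

The eigenvalues of $C_t$ lie in $[1/2,3/2]$. If $F_t\le7d^2$, the linearized step to $(W_tC_t,\ b_t-\eta g_t)$ decreases $F$ by at least $\eta\Gamma_t/2$, and moves $(J,b)$ by at most $K\eta\sqrt{\Gamma_t}$.

*The actual step.* Here $O^*$ allows polynomials in the listed parameters, $1/\nu$ and $T$. Let $Z_t$ be the perturbation at step $t$. We apply Gaussian tail bounds and Chebyshev's inequality conditionally on the past, followed by a union bound. With probability at least $1-\delta$, the following quantities are all $O^*(m^{-1/2})$ for $t<T$: the norms of the rows of $W_0$ and of $Z_t$, and

$$\|J_0-I\|,\qquad\|Z_t^\top Z_t-\nu I\|,\qquad\|W_t^\top Z_t\|/\|W_t\|.$$

In particular $J_0\succeq I/2$ and $F_0\le6d^2$. We will choose $\nu$ and $T$ so that

$$K\nu T\le\gamma\xi/8.\tag{20}$$

We show by induction that $F_t\le7d^2$ and that all rows of $W_t$ have norm at most $m^{-1/4}$. Under this hypothesis $Q\le Bm^{-1/2}$. By eq. 13, and since $\ell'$ is bounded and Lipschitz, the true gradient differs from the linearized one by $O^*(m^{-1/2})$. Thus $W_{t+1}=W_tC_t+Z_t+O^*(m^{-1/2})$, and

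$$J_{t+1}=C_tJ_tC_t+\nu I+O^*(m^{-1/2}),\qquad b_{t+1}=b_t-\eta g_t+O^*(m^{-1/2}).$$

For $m$ large enough, both errors are at most $\nu/2$. Consequently

$$J_{t+1}\succeq C_tJ_tC_t+\tfrac\nu2I,\qquad F_{t+1}\le F_t-\tfrac\eta2\Gamma_t+K\nu.\tag{21}$$

With eq. 20 this gives $F_{t+1}\le7d^2$. To bound the rows, let $k_{t,i}=\|W_{t,i}J_t^{-1/2}\|$. This quantity is unchanged when $(W_t,J_t)$ is replaced by $(W_tC_t,\ C_tJ_tC_t)$. The first part of eq. 21 therefore gives

$$k_{t+1,i}\le k_{t,i}+\sqrt{2/\nu}\ \|W_{t+1,i}-W_{t,i}C_t\|\le k_{t,i}+O^*(m^{-1/2}).$$

Summing over time, $\|W_{t+1,i}\|\le\sqrt B\,k_{t+1,i}=O^*(m^{-1/2})$. This closes the induction, and also gives $Q\le\xi$.

*Convergence.* Put

$$\chi=\frac{\gamma\xi}{16B},\qquad\tau=\Big\lceil\frac{\log(9B/\nu)}{2\eta\chi}\Big\rceil,\qquad\zeta=\frac1{K_1\tau^3},\qquad T=\tau\Big\lceil\frac{14d^2}\zeta\Big\rceil,$$

where $K_1$ is a sufficiently large polynomial. Both $\tau$ and $T$ depend on $\nu$ only through powers of $\log(1/\nu)$. So eq. 20 and $K\nu\tau^2\le1/6$ hold for all $\nu$ below an inverse polynomial $\nu_0$.

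By eq. 21, $\sum_{t<T}\eta\Gamma_t\le14d^2$. Some window $s\le t<s+\tau$ therefore has $\sum\eta\Gamma_t\le\zeta$. In this window, Cauchy-Schwarz and the bound on the movement of $(J,b)$ give

$$\|C_t-C_s\|\le K(\sqrt{\tau\zeta}+\nu\tau)\le\frac1{3\tau}.$$

Suppose $G_s$ has an eigenvalue below $-\chi$. Then $\varrho=\|C_s\|_{\mathrm{op}}\ge1+2\eta\chi$, and

$$\|C_s\cdots C_{s+\tau-1}-C_s^\tau\|_{\mathrm{op}}\le\Big(\varrho+\frac1{3\tau}\Big)^\tau-\varrho^\tau\le\frac{\varrho^\tau}2.$$

Since $J_s\succeq(\nu/2)I$, iterating eq. 21 gives $\operatorname{tr}J_{s+\tau}\ge\nu\varrho^{2\tau}/8>B$, a contradiction. Hence $G_s\succeq-\chi I$.

By convexity, $J^*\succeq0$ and $\Gamma_s\le\zeta/\eta$, we conclude that

$$F_s-F^*\le\langle G_s,J_s\rangle-\langle G_s,J^*\rangle+g_s^\top(b_s-b^*)\le2B\sqrt{\Gamma_s}+\chi B\le\gamma\xi/8.$$

Eqs. 20 and 21 then give $F_T\le F^*+\gamma\xi/4$, as required. □

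## 6 Conclusion

Reconstruction error arises from the shortest truncation of the Gibbs chain expansion, yet training on it can identify the data distribution. With weights of order one, the error itself becomes inversely proportional to the probability, for every positive distribution. With small weights, the free energy of the associated RBM becomes half the energy of the data, up to a constant. This happens in polynomial time for bounded-width Ising models and for the Sherrington-Kirkpatrick model at any fixed temperature, however slowly their Gibbs chains mix.

These guarantees concern wide networks, $\pm1$ coding and full-batch gradients, and the polynomials are far from practical. In Theorems 3.3 and 4.4 the losses are so small that they must be computed in the logarithmic domain. We have not tested how closely networks of ordinary size follow either law. It remains open whether plain reconstruction error can learn interactions of order higher than two from polynomially many examples.

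## References

Alain, G., & Bengio, Y. (2014). What regularized auto-encoders learn from the data-generating distribution. *Journal of Machine Learning Research, 15*.

Bengio, Y., & Delalleau, O. (2009). Justifying and generalizing contrastive divergence. *Neural Computation, 21*, 1601–1621.

Bengio, Y., Lamblin, P., Popovici, D., & Larochelle, H. (2007). Greedy layer-wise training of deep networks. In *Advances in Neural Information Processing Systems 19*.

Bengio, Y., Yao, L., Alain, G., & Vincent, P. (2013). Generalized denoising auto-encoders as generative models. In *Advances in Neural Information Processing Systems 26*.

Chandrasekaran, G., & Klivans, A. (2025). Learning the Sherrington-Kirkpatrick model even at low temperature. In *Symposium on Theory of Computing*.

Goodfellow, I., Bengio, Y., & Courville, A. (2016). *Deep Learning*. MIT Press.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation, 14*, 1771–1800.

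Jacot, A., Gabriel, F., & Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. In *Advances in Neural Information Processing Systems 31*.

Japkowicz, N., Myers, C., & Gluck, M. (1995). A novelty detection approach to classification. In *International Joint Conference on Artificial Intelligence*.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., & Jordan, M. I. (2017). How to escape saddle points efficiently. In *International Conference on Machine Learning*.

Lokhov, A. Y., Vuffray, M., Misra, S., & Chertkov, M. (2018). Optimal structure and parameter learning of Ising models. *Science Advances, 4*(3).

Mei, S., Montanari, A., & Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *Proceedings of the National Academy of Sciences, 115*(33).

Nguyen, P.-M. (2021). Analysis of feature learning in weight-tied autoencoders via the mean field lens. arXiv:2102.08373.

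Nguyen, T. V., Wong, R. K. W., & Hegde, C. (2018). Autoencoders learn generative linear models. arXiv:1806.00572.

Radhakrishnan, A., Yang, K., Belkin, M., & Uhler, C. (2018). Memorization in overparameterized autoencoders. arXiv:1810.10333.

Sly, A., & Sun, N. (2014). Counting in two-spin models on d-regular graphs. *Annals of Probability, 42*(6).

Sohl-Dickstein, J., Battaglino, P., & DeWeese, M. R. (2011). Minimum probability flow learning. In *International Conference on Machine Learning*.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., & Srebro, N. (2018). The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research, 19*.

Steck, H. (2019). Markov random fields for collaborative filtering. In *Advances in Neural Information Processing Systems 32*.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation, 23*, 1661–1674.

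Vuffray, M., Misra, S., Lokhov, A. Y., & Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems 29*.

Yong, B. X., & Brintrup, A. (2022). Do autoencoders need a bottleneck for anomaly detection? arXiv:2202.12637.
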